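\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A calculus-free proof of the universality criterion for Kolmogorov--Arnold networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the following theorem of Ismailov. Let $\sigma$ be
a continuous function. Deep Kolmogorov--Arnold networks built from $\sigma$
and affine edge functions approximate all continuous functions on all
compact subsets of $\mathbb R^n$ exactly when $\sigma$ is not affine. The
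proof uses only continuity and compactness. It involves no derivatives,
integrals or polynomial approximation, treats all $\sigma$ alike, and
invokes neither the Leshno--Lin--Pinkus--Schocken theorem nor the
Stone--Weierstrass theorem. Instead, one iteration leads directly from
$\sigma$ to the minimum of two functions. The same argument applies when
only five fixed affine edge functions are allowed.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) applies a function of one variable along
each edge and adds the results at each node. Liu et al.~\cite{Liu} proposed
this architecture as an alternative to the multilayer perceptron. Its model
is the Kolmogorov--Arnold theorem \cite{Kolmogorov}, which writes any
$f\in C([0,1]^n)$ as
\[
f(x)=\sum_{k=1}^{2n+1}\Phi_k\Bigl(\sum_{j=1}^n\psi_{kj}(x_j)\Bigr)
\]
with continuous $\Phi_k$ and $\psi_{kj}$. Nesting such sums to any depth
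gives the following notion.

\begin{definition}
A \emph{KAN} with $L\ge1$ hidden layers of widths $n_1,\dots,n_L$ takes the
$n_0=n$ inputs $h_j^{(0)}=x_j$ and computes
\[
h_k^{(\ell)}=\sum_{j=1}^{n_{\ell-1}}\psi_{kj}^{(\ell)}\bigl(h_j^{(\ell-1)}\bigr)
\quad(1\le\ell\le L,\ 1\le k\le n_\ell),
\qquad
F=\sum_{k=1}^{n_L}\phi_k\bigl(h_k^{(L)}\bigr).
\]
The maps $\psi_{kj}^{(\ell)},\phi_k:\mathbb R\to\mathbb R$ are its
\emph{edge functions}, and $F$ is its \emph{output}.
\end{definition}

For a compact set $K\subset\mathbb R^n$ and a family
$\mathcal E\subset C(\mathbb R)$, let $\mathcal K_{\mathcal E}(K)$ consist of
the restrictions to $K$ of the outputs of all KANs with edge functions in
$\mathcal E$. We write $\mathcal K_\sigma(K)$ when $\mathcal E$ is made up
of $\sigma$ and the affine functions. The main theorem of Ismailov
\cite[Theorem~5.1]{IsmailovKAN} says that, for continuous $\sigma$, the class
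$\mathcal K_\sigma(K)$ is dense in $C(K)$ for all $K$ precisely when $\sigma$
is non-affine. His proof has two cases. A nonpolynomial $\sigma$ is handled
by the theorem of Leshno, Lin, Pinkus and Schocken \cite{Leshno}, and a
polynomial $\sigma$ by finite differences and the Stone--Weierstrass theorem.
The sequel \cite{IsmailovTwo} follows the same plan.

The underlying principle is older than KANs. De Leeuw and Katznelson
\cite{dLK} showed that any continuous non-affine function can take the place
of squaring in the Stone--Weierstrass theorem. Versions for neural networks
were given by Kreinovich \cite{Kreinovich} and Gorban \cite{Gorban}; see also
\cite{KidgerLyons,CP,BX}. Monico \cite{Monico} has a universality proof using
only continuity and compactness, but it requires an increasing bounded
activation.

The shortest earlier argument that we know for general $\sigma$ is the
smoothing argument (see \cite{Gorban}). One convolves $\sigma$ with a smooth
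kernel, shows by Riemann sums that networks approximate the convolution, and
checks that it is non-affine for a suitable kernel. Taylor's formula then
gives $t^2$, polarization gives products, and the Stone--Weierstrass theorem
is invoked. That theorem is itself the case $\sigma(t)=t^2$ of the principle,
and its usual proof has two further stages: polynomial approximation of
$|t|$, and a covering argument with maxima and minima.

The purpose of this paper is to show that everything before the covering
argument can be replaced by one direct construction. We first give the
covering argument (Proposition~\ref{prop:min}). We then obtain minima from
any continuous even function with a strict local minimum at the origin
(Theorem~\ref{thm:min}). A second difference of $\sigma$ is such a function,
and Ismailov's criterion follows (Theorem~\ref{thm:main}). No approximation
theorem is assumed, and the whole argument is about as long as a textbook
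proof of the Stone--Weierstrass theorem alone. It also yields the
finite-family theorems of \cite{IsmailovKAN} in a few lines
(Theorem~\ref{thm:five}).

Our contribution is the proof of Theorem~\ref{thm:min}, which we have not
seen elsewhere. The statements are known, and several ingredients are
classical. The covering argument goes back to Kakutani and Stone
\cite{Kakutani,Stone}. Inequalities like that of Lemma~\ref{lem:cover} are
familiar from Korovkin's theorem \cite{Korovkin}. Our iteration is modelled on
the recursion $p_{k+1}=p_k+(t^2-p_k^2)/2$ for $|t|$
\cite[Chapter~7, Exercise~23]{Rudin}. The choice of a leftmost maximum in
Section~\ref{sec:main} comes from a standard proof that continuous
midpoint-convex functions are convex.

\section{A simple density result based on pointwise minima}

In this section we reduce density to closure under minima. Throughout, $X$
is a nonempty compact Hausdorff space, for example a compact subset of
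$\mathbb R^n$, and $C(X)$ is the space of real continuous functions on $X$
with the uniform norm.

\begin{lemma}\label{lem:cover}
Let $h\in C(X)$, and let $Q\subset C(X)$ be a nonempty family of nonnegative
functions. Suppose that at each point where $h$ is positive, some member of
$Q$ is positive. Then for every $\delta>0$ there is a nonempty finite sum $q$
of members of $Q$, with repetitions allowed, such that $h\le\delta+q$.
\end{lemma}

\begin{proof}
The open sets $\{h<\delta+Np\}$, where $p\in Q$ and $N=1,2,\dots$, cover $X$.
Take a finite subcover and add up the corresponding functions $Np$.
\end{proof}

\begin{proposition}\label{prop:min}
Let $V$ be a linear subspace of $C(X)$ that contains the constants and
separates points. If $\min(v,w)\in V$ for all $v,w\in V$, then $V$ is dense
in $C(X)$.
\end{proposition}

\begin{proof}
Note that $|v|=-\min(v,-v)\in V$ for $v\in V$. Let $f\in C(X)$ and
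$\delta>0$. For each $y\in X$, apply Lemma~\ref{lem:cover} to $h=f-f(y)$ and
$Q=\{|v-v(y)|:v\in V\}$, and put $v_y=f(y)+\delta+q$. Then $v_y\in V$,
$v_y\ge f$ and $v_y(y)=f(y)+\delta$. Hence finitely many of the open sets
$\{v_y<f+2\delta\}$ cover $X$. The minimum of the corresponding functions
$v_y$ belongs to $V$ and lies between $f$ and $f+2\delta$.
\end{proof}

\section{Minima from a fixed even function}

This section contains the main step. We say that $g:\mathbb R\to\mathbb R$
\emph{operates} on a set $V\subset C(X)$ if $g\circ v\in V$ for every
$v\in V$.

The idea is that the error made in approximating a minimum is again a
minimum:
\[
\min(v,w)-u=\min(v-u,\,w-u).
\]
To improve an approximation $u$ from below, it is enough to detect where this
error is positive and to raise $u$ slightly there. No accurate formula for
the error is needed, and this is why smoothness plays no role.

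\begin{theorem}\label{thm:min}
Let $V$ be a closed linear subspace of $C(X)$ that contains the constants.
Suppose that a continuous even function $g$ operates on $V$ and satisfies
\begin{equation}\label{eq:g}
g(0)=0,\qquad 0<g(t)\le1\quad\text{for }0<|t|\le1.
\end{equation}
Then $\min(v,w)\in V$ for all $v,w\in V$.
\end{theorem}

\begin{proof}
For $\alpha,\beta\in[0,\frac12]$, consider the functions
\[
q_{\alpha\beta}(a,b)=g\bigl(g(\alpha a+\beta b)-g(\alpha a-\beta b)\bigr).
\]
They are nonnegative on $[0,1]^2$, since there every argument of $g$ lies in
$[-1,1]$. They vanish when $a=0$ or $b=0$, since $g$ is even. At a point with
$a,b\in(0,1]$, the choice $\alpha=b/2$, $\beta=a/2$ gives the value
$g(g(ab))>0$.

Fix $0<\delta\le\frac14$. By Lemma~\ref{lem:cover} on $[0,1]^2$, some finite
sum $q$ of these functions satisfies $\min(a,b)\le\delta+q(a,b)$. Since $q$
vanishes wherever $\min(a,b)$ does, the lemma applies again, with $h=q$ and
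$Q=\{\min\}$. Thus, for some integer $M\ge1$,
\begin{equation}\label{eq:q}
\min(a,b)-\delta\ \le\ q(a,b)\ \le\ M\min(a,b)+\delta,
\qquad 0\le a,b\le1.
\end{equation}

Now let $v,w\in V$. Applying the same increasing affine map to both, we may
assume that $0\le v,w\le\frac12$. Define
\[
u_0=0,\qquad u_{k+1}=u_k+\frac{q(v-u_k,\,w-u_k)-\delta}{M}.
\]
Each $u_k$ belongs to $V$, because $g$ operates on $V$. Put
$e_k=\min(v,w)-u_k$, and suppose that $0\le e_k\le\frac12$, as is true for
$k=0$. The functions $v-u_k$ and $w-u_k$ have minimum $e_k$ and differ by at
most $\frac12$, so they take values in $[0,1]$. Hence \eqref{eq:q} gives
\[
0\ \le\ e_{k+1}\ \le\ \Bigl(1-\frac1M\Bigr)e_k+\frac{2\delta}{M}\ \le\ \frac12 .
\]
By induction this holds for every $k$, and therefore
\[
0\le e_k\le 2\delta+\Bigl(1-\frac1M\Bigr)^k,\qquad k\ge1.
\]
For large $k$, the function $u_k$ is thus within $3\delta$ of $\min(v,w)$.
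Since $\delta$ is arbitrarily small and $V$ is closed, $\min(v,w)\in V$.
\end{proof}

For $g(t)=t^2$, the inner difference in $q_{\alpha\beta}$ equals
$4\alpha\beta ab$, by the polarization identity. The proof keeps only the
information about where this product vanishes.

\section{Universality with one non-affine edge function}\label{sec:main}

We now pass to an arbitrary non-affine function. This gives first the theorem
of de Leeuw and Katznelson \cite{dLK}, and then the criterion for KANs.

\begin{proposition}\label{prop:operate}
Let $V$ be a closed linear subspace of $C(X)$ that contains the constants and
separates points. If a continuous non-affine function
$\sigma:\mathbb R\to\mathbb R$ operates on $V$, then $V=C(X)$.
\end{proposition}

\begin{proof}
Choose a compact interval $I$ on which $\sigma$ is not affine. Subtracting an
affine function from $\sigma$, and changing the sign if necessary, we get a
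function $\tau$ that vanishes at both ends of $I$ and has a positive maximum
on $I$. Let $c$ be the leftmost point of $I$ where this maximum is attained,
choose $r>0$ with $[c-r,c+r]\subset I$, and set
\[
g(t)=2\tau(c)-\tau(c-rt)-\tau(c+rt).
\]
This function is continuous and even, vanishes at $0$, and operates on $V$.
For $0<t\le1$ we have $\tau(c-rt)<\tau(c)$ and $\tau(c+rt)\le\tau(c)$, so
$g(t)>0$. A positive multiple of $g$ therefore satisfies \eqref{eq:g}. Now
apply Theorem~\ref{thm:min} and Proposition~\ref{prop:min}.
\end{proof}

The architecture enters only through the following routine observation
(compare \cite[Section~4]{IsmailovKAN}).

\begin{lemma}\label{lem:kan}
Let $\mathcal E\subset C(\mathbb R)$ contain the zero function and the
identity, and let $V$ be the closure of $\mathcal K_{\mathcal E}(K)$ in
$C(K)$. Then $V$ contains the coordinate functions, $V$ is closed under
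addition, and every $\psi\in\mathcal E$ operates on $V$.
\end{lemma}

\begin{proof}
A path of identity edges, with all other edges zero, outputs $x_j$. If a
network outputs $F$, regard its output node as a hidden layer and attach one
more edge $\psi$; the new output is $\psi\circ F$. Taking the identity for
$\psi$, we can give any two networks the same depth. If we then place them
side by side, with common inputs, zero edges between them and a common output
node, their outputs are added. So $\mathcal K_{\mathcal E}(K)$ has the three
properties. They pass to the closure, since each $\psi$ is uniformly
continuous on bounded intervals.
\end{proof}

\begin{theorem}\label{thm:main}
For a continuous function $\sigma:\mathbb R\to\mathbb R$ and $n\ge1$, the
following are equivalent:
\begin{itemize}
\item[(i)] $\sigma$ is not affine;
\item[(ii)] $\overline{\mathcal K_\sigma(K)}=C(K)$ for all compact sets
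$K\subset\mathbb R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and let $V=\overline{\mathcal K_\sigma(K)}$. By
Lemma~\ref{lem:kan}, $V$ contains the coordinates and is closed under
addition, and $\sigma$ and all affine functions operate on it. In particular,
$V$ is a closed linear subspace that contains the constants and separates
points. Proposition~\ref{prop:operate} gives $V=C(K)$.

If (i) fails, every network has an affine output. The affine functions form a
proper closed subspace of $C([0,1]^n)$, so (ii) fails.
\end{proof}

\section{Universality with five affine functions}

The same proof works with few affine edge functions, because real scalars
appear on taking the closure. The next result contains Theorems~6.1 and~6.2
of \cite{IsmailovKAN}. It can also be deduced from
\cite[Theorem~2.2]{IsmailovTwo}.

\begin{theorem}\label{thm:five}
Let $A_0$ consist of the functions $0$, $1$, $t$, $-t$ and $t/2$. Then
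Theorem~\ref{thm:main} remains true with
$\mathcal K_{A_0\cup\{\sigma\}}(K)$ in place of $\mathcal K_\sigma(K)$.
\end{theorem}

\begin{proof}
Let $V$ be the closure of $\mathcal K_{A_0\cup\{\sigma\}}(K)$. By
Lemma~\ref{lem:kan}, $V$ contains $1$ and the coordinates, $\sigma$ operates
on $V$, and $V$ is closed under addition, negation and halving. It is
therefore closed under multiplication by dyadic rationals and, being a closed
set, by all real numbers. If $\sigma$ is not affine,
Proposition~\ref{prop:operate} gives $V=C(K)$. The converse is proved as
before.
\end{proof}

The networks constructed here become deeper as the error decreases. Any proof
covering all non-affine $\sigma$ must allow this, since for a polynomial
$\sigma$ the outputs of networks of bounded depth are polynomials of bounded
degree. The separate criterion for two hidden layers
\cite[Theorem~3.1]{IsmailovKAN}, which rests on \cite{Leshno}, is neither used
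nor reproved here.

\begin{thebibliography}{99}

\bibitem{BX}
E.~Bilokopytov and F.~Xanthos,
A universal approximation theorem and its applications to vector lattice
theory, arXiv:2507.20219, 2025.

\bibitem{CP}
V.-R.~Constantinescu and I.~Popescu,
Approximation and interpolation of deep neural networks,
arXiv:2304.10552, 2023.

\bibitem{dLK}
K.~de Leeuw and Y.~Katznelson,
Functions that operate on non-self-adjoint algebras,
\emph{J. Analyse Math.} \textbf{11} (1963), 207--219.

\bibitem{Gorban}
A.~N.~Gorban,
Approximation of continuous functions of several variables by an arbitrary
nonlinear continuous function of one variable, linear functions, and their
superpositions, \emph{Appl. Math. Lett.} \textbf{11} (1998), no.~3, 45--49.

\bibitem{IsmailovKAN}
V.~E.~Ismailov,
Necessary and sufficient conditions for universality of Kolmogorov--Arnold
networks, arXiv:2604.23765, 2026.

\bibitem{IsmailovTwo}
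V.~E.~Ismailov,
Two fixed functions can approximate any continuous function using only
addition and composition, arXiv:2605.26550, 2026.

\bibitem{Kakutani}
S.~Kakutani,
Concrete representation of abstract (M)-spaces,
\emph{Ann. of Math.} \textbf{42} (1941), 994--1024.

\bibitem{KidgerLyons}
P.~Kidger and T.~Lyons,
Universal approximation with deep narrow networks,
\emph{Conference on Learning Theory}, 2020; arXiv:1905.08539.

\bibitem{Kolmogorov}
A.~N.~Kolmogorov,
On the representation of continuous functions of many variables by
superposition of continuous functions of one variable and addition,
\emph{Dokl. Akad. Nauk SSSR} \textbf{114} (1957), 953--956.

\bibitem{Korovkin}
P.~P.~Korovkin,
\emph{Linear Operators and Approximation Theory},
Hindustan Publishing Corp., Delhi, 1960.

\bibitem{Kreinovich}
V.~Ya.~Kreinovich,
Arbitrary nonlinearity is sufficient to represent all functions by neural
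networks: a theorem, \emph{Neural Networks} \textbf{4} (1991), 381--383.

\bibitem{Leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken,
Multilayer feedforward networks with a nonpolynomial activation function can
approximate any function, \emph{Neural Networks} \textbf{6} (1993), 861--867.

\bibitem{Liu}
Z.~Liu et al.,
KAN: Kolmogorov--Arnold Networks, arXiv:2404.19756, 2024.

\bibitem{Monico}
C.~Monico,
An elementary proof of a universal approximation theorem,
arXiv:2406.10002, 2024.

\bibitem{Rudin}
W.~Rudin,
\emph{Principles of Mathematical Analysis}, 3rd ed., McGraw-Hill, 1976.

\bibitem{Stone}
M.~H.~Stone,
The generalized Weierstrass approximation theorem,
\emph{Math. Mag.} \textbf{21} (1948), 167--184 and 237--254.

\end{thebibliography}

\end{document}
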